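# Hypercontractivity of the JKO scheme and two-sided Rényi guarantees for flow-based generative models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A JKO flow model is trained block by block to decrease a Kullback–Leibler (KL) divergence, and its known guarantee bounds the KL divergence from the data to the generated distribution. We ask whether the same training also controls the reverse divergence and the Rényi divergences of higher order. This reduces to whether one step of the Jordan–Kinderlehrer–Otto (JKO) scheme, a nonlinear map on densities, is hypercontractive. Under a log-Sobolev inequality, we prove that it is, for every step size and every real exponent, with constant one. The exponents are explicit and cannot be improved for Gaussian targets. We also show that hypercontractivity at some step size is equivalent to Talagrand's transport inequality, so it can hold when the Fokker–Planck semigroup is not hypercontractive. For the flow model, we obtain dimension-free Rényi guarantees of all finite orders, in both directions, at the optimal exponential rate. The direction from the model to the data needs only a finite second moment. The guarantees extend, at a slower rate, to a uniformly bounded error in the first-order condition, and they can fail under a mean-square error bound.

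## 1 Introduction

A progressive flow model transports a data distribution $P$ towards a simple distribution $q$ by a sequence of maps, and generates samples by applying the inverse maps to $q$. In the JKO flow model [26], each map is trained to perform one step of the JKO scheme [18]. Cheng, Lu, Tan and Xie [10] proved that the generated distribution $q_0$ satisfies ${\rm KL}(P\|q_0)=O(\varepsilon^2)$ after $O(\log(1/\varepsilon))$ steps, where $\varepsilon$ is the learning error. Such a bound says little about rare events, and it is compatible with ${\rm KL}(q_0\|P)=\infty$. A bound on the Rényi divergence $R_\alpha(q_0\|P)$ gives more: by Hölder's inequality, every event $A$ satisfies
$$q_0(A)\le \big(e^{R_\alpha(q_0\|P)}P(A)\big)^{1-1/\alpha}.$$

The argument of [10] passes from the forward process to the generated distribution by data processing, which applies to all these divergences. The question is therefore whether a step that minimizes only KL also improves the higher and the negative moments of the density relative to $q$. For the Fokker–Planck equation, this is the hypercontractivity of Nelson [21] and Gross [16] and the reverse hypercontractivity of Borell [5]. Time discretization can destroy it. For example, the linear implicit Euler step is not hypercontractive for a Gaussian target (Remark 4.1).

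In this paper we determine the exact exponents for the JKO step. Suppose $q$ satisfies a log-Sobolev inequality with constant $\lambda$. Let $\gamma$ be the step size, put $a=\gamma\lambda$, and define
$$
\Gamma_a(r)=\begin{cases}1+2a+a^2/r, & r>1\ \text{ or }\ r<-a,\\[2pt] 1+a+a^2+ar, & -a\le r\le 1.\end{cases}\tag{1}
$$
Write $\mathcal Jf$ for the density, relative to $q$, after one step from $fq$. We prove that if $r-1=\Gamma_a(r)(s-1)$, then
$$\|\mathcal Jf\|_{L^r(q)}\le\|f\|_{L^s(q)}\quad (r>1),\qquad \|\mathcal Jf\|_{L^r(q)}\ge\|f\|_{L^s(q)}\quad (r<1)$$
(Theorem 4.3). Thus $\Gamma_a(r)$ replaces the continuous-time factor $e^{2\lambda t}$. For Gaussian $q$, no better exponent $s$ is possible, even with a multiplicative constant (Proposition 4.4). The sharp KL contraction factor $(1+a)^{-2}$ of [28, 13] is the limiting case $r\to1$.

We then identify the targets for which such inequalities hold (Theorem 4.5). For small steps they characterize the log-Sobolev inequality, as in Gross's theorem. Hypercontractivity at some step size characterizes Talagrand's transport inequality, which is strictly weaker.

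For the flow model with $N$ exact steps, we deduce $R_\alpha(q_0\|P)=O((1+a)^{-2N})$ for every finite $\alpha\ge1$ and every $P$ with finite second moment. The same rate holds for $R_\alpha(P\|q_0)$ when $P$ is sub-Gaussian (Corollary 5.1). If the first-order condition of each step holds up to a uniform error $\varepsilon$, we obtain exponential convergence up to an error of order $\alpha\varepsilon^2/\lambda$, which is optimal for bounded $a$ (Corollary 5.3).

### 1.1 Related works

**Convergence of the JKO scheme.** The analysis in [10] assumes a strongly log-concave target and allows inexact steps. Linear convergence under log-Sobolev or Polyak–Łojasiewicz conditions is studied in [19, 28], and other error models in [11]. The closest work to ours is that of Dugar and Liang [13]. They recover the factor $(1+a)^{-2}$ for KL by combining the hypercontractivity of the Hopf–Lax semigroup, due to Bobkov, Gentil and Ledoux [3], with a second use of the log-Sobolev inequality. We use the same two tools to obtain inequalities for the JKO map at all exponents. The JKO scheme is used to prove log-Sobolev inequalities in [6].

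**Estimates on the iterates.** Di Marino and Santambrogio [12] propagate $L^p$ and Sobolev bounds along the scheme. They remark that their calculations can also give an improvement of the summability exponent in time [12, Remark 4.4]. Jacobs, Kim and Tong [17] prove an $L^1$ contraction principle, and Lemma 3.2 below is a version of it on $\mathbb R^d$. We are not aware of an earlier dimension-free hypercontractive inequality for the JKO step, in either direction.

**Hypercontractivity and Rényi divergence.** We refer to [2, 20] for Markov semigroups. Rényi convergence is known for the Fokker–Planck equation [7, 25] and for the proximal sampler [9], whose hypercontractivity is used in [27]. These evolutions are linear in the density. Theorem 4.5(ii) is related to the theorem of Gozlan, Roberto and Samson [15] that Talagrand's inequality is equivalent to a log-Sobolev inequality restricted to semiconvex functions. One half of our proof adapts the passage from hypercontractivity to entropy contraction for Markov kernels [1, 23].

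### 1.2 Notations

We write $\mathcal P_2$ for the probability measures on $\mathbb R^d$ with finite second moment, $\mathcal W_2$ for the Wasserstein distance, and $T_\#\mu$ for the pushforward. A measure and its Lebesgue density share a symbol. Throughout, $q=e^{-V}\in\mathcal P_2$ with $V:\mathbb R^d\to\mathbb R$ locally Lipschitz, and $G(\rho)={\rm KL}(\rho\|q)$. We set $\mathcal D=\{f\ge0: fq\in\mathcal P_2\}$. The conjugate of a real number $r\ne1$ is $r'=r/(r-1)$.

## 2 Preliminaries

### 2.1 Norms and Rényi divergences

For $f\ge0$ in $L^1(q)$, let $\|f\|_r=(\int f^r dq)^{1/r}$ for $r\neq0$, and $\|f\|_0=\exp\int\log f\,dq$. This quantity is nondecreasing in $r$. If $g$ is bounded above and away from zero, Hölder's inequality and its reverse form give
$$
\int fg\,dq\le\|f\|_s\|g\|_{s'}\quad(s>1),\qquad \int fg\,dq\ge\|f\|_s\|g\|_{s'}\quad(s<1).\tag{2}
$$

For $\alpha>1$, let $R_\alpha(\nu\|\mu)=\frac1{\alpha-1}\log\int (d\nu/d\mu)^\alpha d\mu$ if $\nu\ll\mu$, and $+\infty$ otherwise. Let $R_1={\rm KL}$. These divergences are nondecreasing in $\alpha$, and they do not increase when both measures are pushed forward by the same map [14]. For $f\in\mathcal D$,
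$$
R_\alpha(fq\|q)=\alpha'\log\|f\|_\alpha\quad(\alpha>1),\qquad R_\alpha(q\|fq)=-\log\|f\|_{1-\alpha}\quad(\alpha\ge1).\tag{3}
$$
Jensen's inequality under $fq$ gives
$$
-\log\|f\|_r\le\frac{1-r}{r}\,G(fq),\qquad 0<r<1.\tag{4}
$$

### 2.2 Functional inequalities and the Hopf–Lax semigroup

We say that $q$ satisfies ${\rm LSI}(\lambda)$ if
$$G(\sigma)\le\frac1{2\lambda}\int|\nabla w|^2d\sigma$$
whenever $w$ is locally Lipschitz and $\sigma=e^wq$ is a probability measure. By standard approximation, it suffices to check this for $w\in C_c^\infty+\mathbb R$. We say that $q$ satisfies Talagrand's inequality ${\rm T}_2(\lambda)$ if $\mathcal W_2^2(\nu,q)\le\frac2\lambda G(\nu)$ for all $\nu\in\mathcal P_2$. The first inequality implies the second [22].

The Hopf–Lax semigroup is
$$Q_tu(y)=\inf_{x}\Big\{u(x)+\frac{|x-y|^2}{2t}\Big\}.$$

**Theorem 2.1** ([3, Theorem 2.1] and [4]). *Let $u$ be bounded and continuous, and let $t>0$.*

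1. *Under ${\rm LSI}(\lambda)$, $\ \|e^{Q_tu}\|_{r+\lambda t}\le\|e^u\|_r$ for every $r\in\mathbb R$.*
2. *Under ${\rm T}_2(\lambda)$, $\ \|e^{Q_tu}\|_{\lambda t}\le\|e^u\|_0$.*

## 3 Setup of the flow model and assumptions

### 3.1 The JKO step

For $\mu\in\mathcal P_2$ and $\gamma>0$, define
$$
{\rm Prox}(\mu)=\arg\min_{\rho\in\mathcal P_2}\ G(\rho)+\frac1{2\gamma}\mathcal W_2^2(\rho,\mu).\tag{5}
$$
For $f\in\mathcal D$, define $\mathcal Jf$ by ${\rm Prox}(fq)=(\mathcal Jf)q$. Note that ${\rm Prox}(q)=q$.

The following optimality condition is standard on bounded domains [24, Chapter 8]. Appendix A proves both lemmas of this section on $\mathbb R^d$.

**Lemma 3.1** (Structure of a step).

*(i) The minimizer $\rho$ in (5) exists and is unique. It has the form $\rho=e^uq$, where $u$ is finite and $|x|^2/2+\gamma u(x)$ is convex. The map $S={\rm Id}+\gamma\nabla u$ satisfies $S_\#\rho=\mu$, and at every point of differentiability of $u$,*
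$$
Q_\gamma u(S(x))=u(x)+\frac{|x-S(x)|^2}{2\gamma}=u(x)+\frac\gamma2|\nabla u(x)|^2.\tag{6}
$$

*(ii) Conversely, suppose $|u|\le C(1+|x|^2)$ and $|x|^2/2+\gamma u$ is convex. If $\rho=e^uq$ and $\mu=({\rm Id}+\gamma\nabla u)_\#\rho$ are in $\mathcal P_2$, then $\rho={\rm Prox}(\mu)$.*

Although the step is nonlinear, it obeys data processing. For $k>0$, let $E_k(\nu\|\mu)=\sup_B\{\nu(B)-k\mu(B)\}$, where $B$ ranges over Borel sets.

**Lemma 3.2** (Data processing for a step). *For $\mu,\nu\in\mathcal P_2$ and $k>0$,*
$$E_k({\rm Prox}(\nu)\|{\rm Prox}(\mu))\le E_k(\nu\|\mu).$$
*Consequently, the step increases neither the total variation distance nor the KL divergence between two measures. Also, $c\le f\le C$ implies $c\le\mathcal Jf\le C$ for positive constants $c,C$.*

### 3.2 Forward and reverse processes

The forward process is a sequence $p_0=P,p_1,\dots,p_N$ in $\mathcal P_2$. The reverse process uses Borel maps $S_n$ with $(S_n)_\#p_n=p_{n-1}$, and it outputs
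$$q_0=(S_1\circ\cdots\circ S_N)_\#q.$$
In [10], $S_n$ is the inverse of the $n$-th learned block. Data processing gives
$$
R_\alpha(P\|q_0)\le R_\alpha(p_N\|q),\qquad R_\alpha(q_0\|P)\le R_\alpha(q\|p_N),\tag{7}
$$
with equality when the maps are invertible.

We call the flow *exact* if $p_n={\rm Prox}(p_{n-1})$ and $S_n$ is the map in Lemma 3.1. This definition does not require $P$ to have a density.

### 3.3 Assumptions on the target and the learning error

**Assumption 1** (Target). The measure $q$ satisfies ${\rm LSI}(\lambda)$ for some $\lambda>0$. We write $a=\gamma\lambda$.

This holds when $V$ is $\lambda$-strongly convex, and it is preserved, with a smaller constant, under bounded perturbations of $V$ [2]. The step size is unrestricted.

The second assumption is used only in Section 5.2.

**Assumption 2** (Uniform first-order error). For $1\le n\le N$, we have $p_n=e^{u_n}q$ with $u_n$ locally Lipschitz. If $T_n^{n-1}$ is the optimal transport map from $p_n$ to $p_{n-1}$, then
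$$\xi_n:=\nabla u_n-\frac{T_n^{n-1}-{\rm Id}}{\gamma}\qquad\text{satisfies}\qquad|\xi_n|\le\varepsilon\ \text{ a.e.}$$

The field $\xi_n$ is the Wasserstein gradient of the objective in (5). In [10] it is bounded only in $L^2(p_n)$. Remark 5.3 shows that a stronger norm is needed here.

## 4 Hypercontractivity of the forward process

The proofs for this section are in Appendix B.

### 4.1 The one-step inequality

We need two elementary inequalities. The first is an exponential form of the log-Sobolev inequality, in the spirit of [4]. The second is a standard consequence of semiconvexity, as used in [15].

**Lemma 4.1.** *Under Assumption 1, for every locally Lipschitz $w$ and every $\theta\in(0,1)$,*
$$\Big(\int e^wdq\Big)^{1-\theta}\le\int\exp\Big((1-\theta)w+\frac{\theta}{2\lambda}|\nabla w|^2\Big)dq.$$

**Lemma 4.2.** *If $|x|^2/2+\gamma u$ is convex and $\kappa\in(0,1)$, then almost everywhere*
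$$(1-\kappa)u-\frac{\kappa\gamma}2|\nabla u|^2\le(1-\kappa)\,Q_{\kappa\gamma}u.$$

By (6), an exponential moment of $Q_\gamma u$ before the step equals an integral involving $u$ and $|\nabla u|^2$ after the step. The two lemmas remove the gradient term, one for each sign with which it appears.

**Theorem 4.3** (Hypercontractivity of the JKO step). *Suppose Assumption 1 holds and $\gamma>0$. Let $r\in\mathbb R\setminus\{1\}$, and define $s$ by*
$$r-1=\Gamma_a(r)\,(s-1),\tag{8}$$
*with $\Gamma_a$ as in (1). Then for every $f\in\mathcal D$,*
$$\|\mathcal Jf\|_r\le\|f\|_s\quad\text{if }r>1,\qquad\qquad\|\mathcal Jf\|_r\ge\|f\|_s\quad\text{if }r<1.$$

The function $\Gamma_a$ is continuous and takes values in $[1+a,(1+a)^2]$. In conjugate exponents, (8) reads
$$
s'=\frac{(r+a)^2}{r(r-1)}\quad(r>1\text{ or }r<-a),\qquad s'=\frac{(1+a)(r+a)}{r-1}\quad(-a\le r<1).\tag{9}
$$
For $r>1$, the theorem is therefore equivalent to
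$$R_r({\rm Prox}(\mu)\|q)\le\Big(1+\frac ar\Big)^{-2}R_s(\mu\|q).$$
One step both raises the order and contracts the divergence.

*Remark 4.1 (The linear implicit scheme).* Let $q=\mathcal N(0,1)$, and let $P_t=e^{tL}$ be the Ornstein–Uhlenbeck semigroup. The implicit Euler step is $(I-\gamma L)^{-1}=\gamma^{-1}\int_0^\infty e^{-t/\gamma}P_t\,dt$. Apply it to $f=e^{mx-m^2/2}$ with $m\ge1$, keep only the times $t\le m^{-2}$, and pair with $f^{r-1}$. This gives
$$\|(I-\gamma L)^{-1}f\|_r\ge c_{r,\gamma}\,m^{-2}e^{(r-1)m^2/2}.$$
Since $\|f\|_s=e^{(s-1)m^2/2}$, this step is unbounded from $L^s$ to $L^r$ whenever $1<s<r$.

### 4.2 Optimality of the exponents

**Proposition 4.4** (Sharpness). *Let $q=\mathcal N(0,\lambda^{-1}I_d)$ and $\gamma>0$, and let $r,s$ satisfy (8).*

*(i) If $r>1$ and $\tilde s<s$, there is no $C<\infty$ such that $\|\mathcal Jf\|_r\le C\|f\|_{\tilde s}$ on $\mathcal D$. In the same sense, the exponent obtained by iterating (8) $N$ times is optimal for $\mathcal J^N$.*

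*(ii) If $r<1$ and $\tilde s>s$, there is no $c>0$ such that $\|\mathcal Jf\|_r\ge c\|f\|_{\tilde s}$ on $\mathcal D$.*

*Remark 4.2 (Small steps).* For fixed $r>1$ or $r<0$, we have $\Gamma_a(r)=1+2a+O(a^2)$, which agrees with the continuous-time factor $e^{2a}$ to first order. For $0\le r<1$, we have $\Gamma_a(r)=1+(1+r)a+a^2$, which does not. The examples that force this are nearly point masses. A small JKO step spreads a point mass to variance about $\gamma$, whereas the diffusion spreads it to variance about $2\gamma$.

### 4.3 Conditions on $q$

Assumption 1 is not imposed in the next theorem.

**Theorem 4.5** (Characterization of hypercontractive targets).

*(i) Fix $r>1$ and $\lambda>0$. Then $q$ satisfies ${\rm LSI}(\lambda)$ if and only if, for all sufficiently small $\gamma$, we have $\|\mathcal Jf\|_r\le\|f\|_s$ on $\mathcal D$, where $s$ is given by (8) with $a=\gamma\lambda$.*

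*(ii) The measure $q$ satisfies ${\rm T}_2(\lambda)$ for some $\lambda>0$ if and only if there exist $\gamma>0$ and $1<s<r<\infty$ such that $\|\mathcal Jf\|_r\le\|f\|_s$ on $\mathcal D$.*

*Quantitatively, ${\rm T}_2(\lambda)$ gives this inequality whenever $1<r<\gamma\lambda$ and $s'=\gamma\lambda/(r-1)$. Conversely, the inequality implies $G({\rm Prox}(\nu))\le\theta G(\nu)$ on $\mathcal P_2$ with $\theta=r'/s'$, and it implies ${\rm T}_2\big((1-\sqrt\theta)^2/\gamma\big)$.*

*Remark 4.3 (Comparison with continuous time).* If the Fokker–Planck semigroup is hypercontractive at a single time, then $q$ satisfies a log-Sobolev inequality [2, Section 5.2]. Cattiaux and Guillin [8] constructed densities on $\mathbb R$ that satisfy Talagrand's inequality and no log-Sobolev inequality. For these targets, every sufficiently large JKO step is hypercontractive, although the semigroup never is.

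## 5 Generation guarantees of the reverse process

The proofs for this section are in Appendix C.

### 5.1 Guarantees without learning error

**Corollary 5.1** (Two-sided Rényi guarantee). *Suppose Assumption 1 holds and the flow is exact.*

*(i) For $1\le\alpha<(1+a)^N$,*
$$R_\alpha(q_0\|P)\le\frac{2\alpha^2}{(1+a)^{2N}-\alpha^2}\,{\rm KL}(P\|q).$$

*(ii) For every $P\in\mathcal P_2$, with or without a density, and $1\le\alpha<(1+a)^{N-1}$,*
$$R_\alpha(q_0\|P)\le\frac{\alpha^2}{(1+a)^{2N-2}-\alpha^2}\cdot\frac{\mathcal W_2^2(P,q)}{\gamma}.$$

*(iii) For $\beta>1$ and $1<\alpha\le1+(\beta-1)(1+2a)^N$,*
$$R_\alpha(P\|q_0)\le\frac{4\alpha^2}{(1+a)^{2N}}\,R_\beta(P\|q).$$

*(iv) If $\int e^{c|x|^2}dP<\infty$ for some $c>0$, then $R_\alpha(P\|q_0)=O((1+a)^{-2N})$ as $N\to\infty$, for every finite $\alpha\ge1$.*

*Remark 5.1 (Rate and depth).* Let $q=\mathcal N(0,1)$. If $P=\mathcal N(m,1)$, both divergences equal $\alpha(1+a)^{-2N}m^2/2$, so the rate is optimal. If $P=\mathcal N(0,1/2)$, formula (B.2) shows that the variance $v_N$ of $p_N$ satisfies $1-v_N\ge\frac12(1+a)^{-2N}$. Then $R_\alpha(q_0\|P)=\infty$ for $\alpha\ge2(1+a)^{2N}$. A depth of order $\log\alpha/\log(1+a)$ is thus necessary.

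*Remark 5.2 (The tail condition).* For Gaussian $q$ and $\alpha>1$, the condition in (iv) is necessary. Write $p_n=e^{u_n}q$. By Jensen's inequality, the average of $u_n$ over the unit ball around $x$ is at most $C(1+|x|^2)$. The convex function $|x|^2/2+\gamma u_n$ therefore grows at most quadratically, and its gradient $S_n$ at most linearly. So $q_0$ is sub-Gaussian. If $R_\alpha(P\|q_0)<\infty$, Hölder's inequality shows that $P$ is sub-Gaussian too.

### 5.2 Guarantees with learning error

**Proposition 5.2** (Inexact step). *Suppose Assumptions 1 and 2 hold, $1\le n\le N$, and $p_{n-1}=fq$. Let $r-1=(1+a/2)(s-1)$. If $r>1$, then*
$$\|e^{u_n}\|_r\le e^{(r-1)\gamma\varepsilon^2}\|f\|_s.$$
*If $r<1$, the reverse inequality holds.*

The numbers $|r-1|$ form a geometric sequence along the flow, so the total error is bounded independently of the depth.

**Corollary 5.3** (Rényi guarantee with learning error). *Suppose Assumptions 1 and 2 hold, and let $\Lambda=(1+a/2)^N$ and $\beta>1$. Then*
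$$
\begin{aligned}
R_\alpha(q_0\|P)&\le\frac{\alpha}{\Lambda-\alpha}\,{\rm KL}(P\|q)+(2+a)\frac{\alpha\varepsilon^2}{\lambda}, && 1\le\alpha<\Lambda,\\
R_\alpha(P\|q_0)&\le\frac\alpha\Lambda\,R_\beta(P\|q)+(2+a)\frac{\alpha\varepsilon^2}{\lambda}, && 1<\alpha\le1+(\beta-1)\Lambda.
\end{aligned}
$$
*For arbitrary $P\in\mathcal P_2$, the first bound holds with $N-1$ in place of $N$ and $\mathcal W_2^2(P,q)/\gamma+\gamma\varepsilon^2$ in place of ${\rm KL}(P\|q)$.*

The error term is optimal up to the factor $2(2+a)$. Indeed, take $q=\mathcal N(0,1/\lambda)$, $p_n=P=\mathcal N(\varepsilon/\lambda,1/\lambda)$ and $S_n={\rm Id}$. Then $\xi_n=\varepsilon$, and both divergences equal $\alpha\varepsilon^2/(2\lambda)$.

*Remark 5.3 (A mean-square error bound is insufficient).* Let $q=\mathcal N(0,1)$ and $P=e^uq$, where
$$u(x)=c_M+\tfrac12(x-M)_+^2-\exp\big((-x-M)_+^4\big)$$
and $c_M$ is a normalizing constant. Take $p_n=P$ and $S_n={\rm Id}$, so that $q_0=q$ and $\xi_n=du/dx$. For each finite $k$, we have $\|\xi_n\|_{L^k(p_n)}\to0$ as $M\to\infty$. Yet the left tail gives ${\rm KL}(q_0\|P)=\infty$, and the right tail gives $R_\alpha(P\|q_0)=\infty$ for all $\alpha>1$.

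## 6 Discussion

It was suggested in [10] that guarantees in other $f$-divergences might follow from training with those divergences. Our results show that, for Rényi divergences, the KL objective already suffices. What must change is the norm in which the learning error is controlled. Remark 5.3 rules out every finite $L^k(p_n)$ norm, and it would be useful to know whether exponential integrability can replace the uniform bound. We have not treated inversion error or finite-sample effects.

Two questions about sharpness remain. Theorem 4.3 is optimal for one step at every exponent, and for any number of steps when $r>1$. We do not know the optimal multi-step exponents when the iteration passes through $(-a,1)$. We also do not know whether the threshold $\gamma\lambda>1$ in Theorem 4.5(ii) can be lowered.

## A Proofs in Section 3

Throughout the appendices, $c(x,y)=|x-y|^2/(2\gamma)$.

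**Proof of Lemma 3.1.** (i) The objective in (5) is finite at $q$ and weakly lower semicontinuous, and its sublevel sets have bounded second moments. So a minimizer exists. It is unique because, under mixtures, $G$ is strictly convex and $\mathcal W_2^2(\cdot,\mu)$ is convex.

Write $\rho=gq$ and $u_0=\log g$. Then $u_0\in L^1(\rho)$ and $(u_0)_+\in L^1(q)$. Let $\pi(dx,dy)$ be an optimal coupling of $\rho$ and $\mu$.

Take a Borel set $E\subset\mathbb R^{2d}$ and a bounded Borel set $A\subset\mathbb R^d$ of positive measure. Let $q_A=q|_A/q(A)$, let $\mu_E$ be the second marginal of $\pi|_E$, and put
$$\tilde\pi=\pi|_{E^c}+q_A\otimes\mu_E.$$
Its second marginal is $\mu$. Its first marginal $\tilde gq$ satisfies $\tilde g\le g+1/q(A)$, so it has finite entropy and finite second moment. Using $(1-t)\pi+t\tilde\pi$ as a competitor gives
$$\frac{G((g+t(\tilde g-g))q)-G(gq)}{t}+\int c\,d(\tilde\pi-\pi)\ge0.$$
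As $t\downarrow0$, the integrand of the first term decreases to $(1+u_0)(\tilde g-g)$, by convexity of $z\log z$. Monotone convergence yields
$$\int_E\int\big[u_0(z)+c(z,y)-u_0(x)-c(x,y)\big]\,dq_A(z)\,d\pi(x,y)\ge0.$$
Taking $E=\mathbb R^{2d}$ shows that $u_0$ is locally integrable. In particular, $g>0$ a.e. Since $E$ and $A$ are arbitrary, the bracket is nonnegative $\pi\otimes q$-a.e.

Put $\varphi_0=|\cdot|^2/2+\gamma u_0$. By Fubini's theorem, there is a set $\Sigma$ of full $\pi$-measure such that each $(x,y)\in\Sigma$ has $\varphi_0(x)$ finite and
$$\varphi_0(z)\ge\varphi_0(x)+y\cdot(z-x)$$
for a.e. $z$, hence at every Lebesgue point $z$ of $\varphi_0$. Let $\varphi(z)$ be the supremum of the right side over $\Sigma$. This function is convex and is at most $\varphi_0$ at Lebesgue points, so it is finite everywhere.

For $\pi$-a.e. $(x,y)$, the point $x$ is a Lebesgue point. Then $\varphi(x)=\varphi_0(x)$ and $y\in\partial\varphi(x)$. Since $\rho$ is equivalent to Lebesgue measure, $\varphi=\varphi_0$ a.e. and $(\nabla\varphi)_\#\rho=\mu$.

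Set $u=(\varphi-|\cdot|^2/2)/\gamma$. If $u$ is differentiable at $x$, the convex function $z\mapsto u(z)+c(z,S(x))$ has zero gradient at $x$. This proves (6).

(ii) For $\tilde\rho\in\mathcal P_2$, the inequality ${\rm KL}(\tilde\rho\|\rho)\ge0$ gives $G(\tilde\rho)\ge\int u\,d\tilde\rho$. Identity (6) used only convexity, so
$$
G(\tilde\rho)+\frac{\mathcal W_2^2(\tilde\rho,\mu)}{2\gamma}\ge\int Q_\gamma u\,d\mu=\int\big[u(x)+c(x,S(x))\big]d\rho\ge G(\rho)+\frac{\mathcal W_2^2(\rho,\mu)}{2\gamma}.\qquad\square
$$

**Proof of Lemma 3.2.** Write $\rho={\rm Prox}(\mu)=e^uq$ and $\sigma={\rm Prox}(\nu)=e^wq$. Set
$$A=\{w>u+\log k\},\qquad B=\{Q_\gamma w>Q_\gamma u+\log k\}.$$
For a.e. $x\in A$, the point $y=x+\gamma\nabla w(x)$ satisfies
$$Q_\gamma w(y)=w(x)+c(x,y)>u(x)+c(x,y)+\log k\ge Q_\gamma u(y)+\log k.$$
Hence $\nu(B)\ge\sigma(A)$. For a.e. $x\notin A$, the point $y=x+\gamma\nabla u(x)$ satisfies
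$$Q_\gamma w(y)\le w(x)+c(x,y)\le u(x)+c(x,y)+\log k=Q_\gamma u(y)+\log k.$$
Hence $\mu(B)\le\rho(A)$. Therefore
$$E_k(\sigma\|\rho)=\sigma(A)-k\rho(A)\le\nu(B)-k\mu(B)\le E_k(\nu\|\mu).$$

The case $k=1$ is total variation. The pointwise bounds follow by taking one of the two measures to be $q$. The statement for KL follows from the identity
$${\rm KL}(\nu\|\mu)=\int_1^\infty\Big(\frac{E_k(\nu\|\mu)}{k}+\frac{E_k(\mu\|\nu)}{k^2}\Big)dk,\qquad\nu\ll\mu.$$
To obtain it, integrate $t\log t-t+1=\int_1^\infty[(t-k)_+/k+(1-kt)_+/k^2]\,dk$ against $\mu$, with $t=d\nu/d\mu$. $\square$

## B Proofs in Section 4

### B.1 Proofs in Section 4.1

**Proof of Lemma 4.1.** Replacing $w$ by $\min(w,k)$ does not increase the right side. By monotone convergence, we may thus assume that $w$ is bounded above. After adding a constant, we may also assume that $\sigma=e^wq$ is a probability measure. By Jensen's inequality and ${\rm LSI}(\lambda)$, the right side is
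$$\int e^{\theta(|\nabla w|^2/(2\lambda)-w)}d\sigma\ge\exp\Big[\theta\Big(\frac1{2\lambda}\int|\nabla w|^2d\sigma-G(\sigma)\Big)\Big]\ge1.\qquad\square$$

**Proof of Lemma 4.2.** At a point $x$ of differentiability, and for every $h$,
$$u(x+h)+\frac{|h|^2}{2\kappa\gamma}\ge u(x)+\nabla u(x)\cdot h+\frac{1-\kappa}{2\kappa\gamma}|h|^2\ge u(x)-\frac{\kappa\gamma}{2(1-\kappa)}|\nabla u(x)|^2.$$
Take the infimum over $h$. $\square$

**Proof of Theorem 4.3.**

*Reduction to bounded densities.* Let $f_\delta$ be $\min(\max(f,\delta),1/\delta)$, normalized to have integral one. As $\delta\downarrow0$, we have $f_\delta\to f$ in $L^1(q)$. We also have $\|f_\delta\|_s\to\|f\|_s$, by monotone or dominated convergence on $\{f<1\}$ and $\{f\ge1\}$ separately. By Lemma 3.2, $\mathcal Jf_\delta\to\mathcal Jf$ in $L^1(q)$, and hence a.e. along a subsequence.

Apply Fatou's lemma to the nonnegative function $\frac{t^r-1-r(t-1)}{r(r-1)}$ of $t=\mathcal Jf_\delta$, read as $t-1-\log t$ when $r=0$. Along the subsequence, this gives
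$$\|\mathcal Jf\|_r\le\liminf\|\mathcal Jf_\delta\|_r\quad(r>1),\qquad \|\mathcal Jf\|_r\ge\limsup\|\mathcal Jf_\delta\|_r\quad(r<1).$$
It therefore suffices to treat $f$ bounded above and away from zero.

In that case $\mathcal Jf=e^u$ with $u$ bounded and locally Lipschitz, by Lemmas 3.1 and 3.2. Put $\rho=e^uq$, $\phi=Q_\gamma u$ and $b=r+a$. Theorem 2.1 gives $\|e^\phi\|_b\le\|e^u\|_r$. Since $S_\#\rho=fq$, identity (6) gives, for every real $\kappa$,
$$
\int e^{\kappa\phi}f\,dq=\int\exp\Big((1+\kappa)u+\frac{\kappa\gamma}2|\nabla u|^2\Big)dq.\tag{B.1}
$$

*Case 1: $r>1$.* Let
$$\kappa=\frac{r(r-1)}b,\qquad\theta=\frac{a(r-1)}{rb}\in(0,1).$$
Then $(1-\theta)r=(r^2+a)/b=1+\kappa$ and $\theta r^2/\lambda=\kappa\gamma$. By (9), $\kappa s'=b$. Apply Lemma 4.1 to $w=ru$, and then use (B.1) and (2):
$$\|e^u\|_r^{1+\kappa}\le\int e^{\kappa\phi}f\,dq\le\|f\|_s\|e^\phi\|_b^\kappa\le\|f\|_s\|e^u\|_r^\kappa.$$
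Dividing by $\|e^u\|_r^\kappa$ proves the claim.

*Case 2: $-a\le r<1$.* All norms are now continuous in the exponent, so we may assume $r>-a$. Let $\kappa=(1-r)/(1+a)\in(0,1)$. Then $r+\kappa a=1-\kappa$, and $-\kappa s'=b$ by (9). The reverse Hölder inequality gives
$$\int e^{-\kappa\phi}f\,dq\ge\|f\|_s\|e^\phi\|_b^{-\kappa}\ge\|f\|_s\|e^u\|_r^{-\kappa}.$$
On the other hand, (B.1), Lemma 4.2 and Theorem 2.1 with $t=\kappa\gamma$ give
$$\int e^{-\kappa\phi}f\,dq=\int\exp\Big((1-\kappa)u-\frac{\kappa\gamma}2|\nabla u|^2\Big)dq\le\|e^{Q_{\kappa\gamma}u}\|_{1-\kappa}^{1-\kappa}\le\|e^u\|_r^{1-\kappa}.$$
Together these give $\|f\|_s\le\|e^u\|_r$.

*Case 3: $r<-a$.* The function $\phi-|\cdot|^2/(2\gamma)$ is finite and concave, so $\phi$ is locally Lipschitz. Define
$$\psi=\phi-\frac\gamma2|\nabla\phi|^2.$$
Since $S_\#\rho$ has a density, $\phi$ is differentiable at $S(x)$ for a.e. $x$. By (6), the function $u(x)+c(x,\cdot)$ touches $\phi$ from above at $S(x)$. Hence $\nabla\phi(S(x))=\nabla u(x)$, and $\psi\circ S=u$ a.e. In particular, $\psi$ is essentially bounded.

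Let $\theta=-a/r\in(0,1)$ and $m=b^2/r<0$. Then $(1-\theta)b=m$ and $\theta b^2/\lambda=-m\gamma$. Lemma 4.1 applied to $w=b\phi$ gives $\|e^\phi\|_b^m\le\int e^{m\psi}dq$. As $m<0$, it follows that
$$\|e^\psi\|_m\le\|e^\phi\|_b\le\|e^u\|_r.$$
By (9), $(r-1)s'=m$. The reverse Hölder inequality now gives
$$\|e^u\|_r^r=\int e^{(r-1)u}d\rho=\int e^{(r-1)\psi}f\,dq\ge\|f\|_s\|e^\psi\|_m^{r-1}\ge\|f\|_s\|e^u\|_r^{r-1}.$$
Dividing by $\|e^u\|_r^{r-1}$ completes the proof. $\square$

### B.2 Proof in Section 4.2

**Proof of Proposition 4.4.** By scaling, we may take $\lambda=1$ and $\gamma=a$. Let $g_{m,v}$ be the density of $\mathcal N(m,v)\otimes\mathcal N(0,I_{d-1})$ relative to $q$.

For $u=\log g_{m,v}$, the map ${\rm Id}+a\nabla u$ changes only the first coordinate, which it sends to $(1+a)m+(1+a-a/v)(x_1-m)$. For $v>v_*:=a/(1+a)$, Lemma 3.1(ii) therefore gives
$$
\mathcal Jg_{(1+a)m,\Phi(v)}=g_{m,v},\qquad\Phi(v)=v\Big(1+a-\frac av\Big)^2=1-(1-v)\Big((1+a)^2-\frac{a^2}v\Big).\tag{B.2}
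$$
For $t\ne1$, a Gaussian integral gives
$$
\log\|g_{m,v}\|_t=\frac{m^2}{2(t'-v)}+C(t,v)\qquad\text{if }(t-1)(t'-v)>0,\tag{B.3}
$$
with $C(t,v)$ finite. Otherwise $\int g_{m,v}^t\,dq=\infty$.

By monotonicity of the norms, we may assume that $\tilde s$ lies on the same side of $1$ as $s$. On each side, $t\mapsto t'$ is decreasing.

Suppose first that $r>1$ or $r<-a$. Then $r'>v_*$, and $\Phi(r')=r'(1+a/r)^2=s'$. Take $f=g_{0,s'}$. Then $\mathcal Jf=g_{0,r'}$, so $\int(\mathcal Jf)^rdq=\infty$. That is, $\|\mathcal Jf\|_r$ is infinite if $r>1$ and zero if $r<-a$. But $0<\|f\|_{\tilde s}<\infty$ by (B.3). For $r>1$ and $N$ steps, the same argument applies with initial variance $\Phi^{\circ N}(r')$.

Now suppose $-a\le r<1$. Then $r'\le v_*$ and
$$\tilde s'<s'=(1+a)^2(r'-v_*)\le0.$$
For $v>v_*$ and $f=g_{(1+a)m,\Phi(v)}$,
$$\log\frac{\|\mathcal Jf\|_r}{\|f\|_{\tilde s}}=\frac{m^2}2\Big(\frac{(1+a)^2}{\Phi(v)-\tilde s'}-\frac1{v-r'}\Big)+C,$$
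where $C$ does not depend on $m$. As $v\downarrow v_*$, we have $\Phi(v)-\tilde s'\to-\tilde s'$, while $(1+a)^2(v-r')\to-s'<-\tilde s'$. So the bracket is negative for some $v>v_*$. Fix this $v$ and let $m\to\infty$. $\square$

### B.3 Proof in Section 4.3

**Proof of Theorem 4.5.** (i) One direction is Theorem 4.3. For the other, we follow Gross's differentiation argument. Take $u\in C_c^\infty+\mathbb R$ with $\int e^udq=1$. For small $\gamma$, the function $|x|^2/2+\gamma u$ is strongly convex, and $S={\rm Id}+\gamma\nabla u$ is a diffeomorphism equal to the identity outside a compact set. Let $fq=S_\#(e^uq)$. By Lemma 3.1(ii), $\mathcal Jf=e^u$.

A change of variables gives
$$\int f^sdq=\int e^{su}D^{1-s}dq,\qquad D=e^{V-V\circ S}\det\nabla S.$$
As $\gamma\to0$, the function $\gamma^{-1}\log D$ stays bounded and converges a.e. to $Lu=\Delta u-\nabla V\cdot\nabla u$. Also, $s=r-2\lambda(r-1)\gamma+o(\gamma)$.

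Let $\sigma$ be the probability measure proportional to $e^{ru}q$. We have $\partial_r\log\|e^u\|_r=G(\sigma)/r^2$ and $\int Lu\,d\sigma=-r\int|\nabla u|^2d\sigma$. Therefore
$$0\le\log\|f\|_s-\log\|e^u\|_r=\gamma\,\frac{r-1}{r^2}\Big(\int|\nabla(ru)|^2d\sigma-2\lambda G(\sigma)\Big)+o(\gamma).$$
Since $u$ was arbitrary, ${\rm LSI}(\lambda)$ follows.

(ii) Assume ${\rm T}_2(\lambda)$, $1<r<\gamma\lambda$ and $s'=\gamma\lambda/(r-1)$. Then $1<s<r$. As in the proof of Theorem 4.3, we may assume that $\mathcal Jf=e^u$ with $u$ bounded. By (6), $u\le(Q_\gamma u)\circ S$. Using (2), Theorem 2.1 and $\|e^u\|_0\le\|e^u\|_1=1$, we obtain
$$\|e^u\|_r\le\|e^u\|_r^r\le\int e^{(r-1)Q_\gamma u}f\,dq\le\|f\|_s\|e^{Q_\gamma u}\|_{\gamma\lambda}^{r-1}\le\|f\|_s.$$

Conversely, assume $\|\mathcal Jf\|_r\le\|f\|_s$ on $\mathcal D$. Let $\nu=gq\in\mathcal P_2$ have finite entropy. Put $Z=\int g^{1/s}dq$ and $f=g^{1/s}/Z$. Then $f\in\mathcal D$, because $g^{1/s}\le1+g$. Moreover,
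$$\|f\|_s=1/Z,\qquad{\rm KL}(\nu\|fq)=G(\nu)/s'+\log Z.$$
Let $\sigma={\rm Prox}(\nu)$ and $\mathcal Jf=e^u$. Both $G(\sigma)$ and ${\rm KL}(\sigma\|e^uq)$ are finite, the second by Lemma 3.2. So $u\in L^1(\sigma)$. Lemma 3.2 and the Gibbs variational inequality give
$$
G(\sigma)={\rm KL}(\sigma\|e^uq)+\int u\,d\sigma\le{\rm KL}(\nu\|fq)+\frac{G(\sigma)}r+\log\|e^u\|_r\le\frac{G(\nu)}{s'}+\frac{G(\sigma)}r.
$$
Thus $G(\sigma)\le\theta G(\nu)$ with $\theta=r'/s'<1$.

The iterates $\nu_n={\rm Prox}^n(\nu)$ converge to $q$ in total variation, by Pinsker's inequality. By minimality in (5),
$$\mathcal W_2^2(\nu_n,\nu_{n+1})\le2\gamma G(\nu_n)\le2\gamma\theta^nG(\nu).$$
The triangle inequality and the lower semicontinuity of $\mathcal W_2$ give $\mathcal W_2(\nu,q)\le\sqrt{2\gamma G(\nu)}/(1-\sqrt\theta)$. $\square$

## C Proofs in Section 5

We write $f_n=dp_n/dq$ whenever this density exists. By (7), it suffices to bound the divergences between $p_N$ and $q$.

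### C.1 Proof in Section 5.1

**Proof of Corollary 5.1.** Given $r_N$, define $r_{n-1}$ recursively as the exponent $s$ that (8) assigns to $r=r_n$.

(i) Assume ${\rm KL}(P\|q)<\infty$. Take $r_N=1-\alpha$ and put $w_n=1/(1-r_n)>0$. Then $w_N=1/\alpha$ and $w_{n-1}=\Gamma_a(r_n)w_n$. Consider the increasing function on $(0,\infty)$ given by
$$\ell(w)=2w-1+(1-w)_+^2,$$
which equals $w^2$ for $w\le1$. We claim that $\ell(w_{n-1})\ge(1+a)^2\ell(w_n)$.

If $w_n\le1/(1+a)$, this follows from $\Gamma_a\ge1+a$. Otherwise $r_n\in(-a,1)$, and $w_{n-1}=(1+a)^2w_n-a\ge1$. Since $(1-w_n)_+\le a/(1+a)$,
$$\ell(w_{n-1})=(1+a)^2(2w_n-1)+a^2\ge(1+a)^2\ell(w_n).$$
This proves the claim.

It follows that $\ell(w_0)\ge(1+a)^{2N}/\alpha^2>1$. Hence $w_0>1$, $r_0\in(0,1)$, and
$$w_0-1\ge\frac{(1+a)^{2N}-\alpha^2}{2\alpha^2}.$$
By (3), Theorem 4.3 and (4),
$$R_\alpha(q\|p_N)=-\log\|f_N\|_{r_N}\le-\log\|f_0\|_{r_0}\le\frac{G(P)}{w_0-1}.$$

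(ii) Using $q$ as a competitor in (5) gives $G(p_1)\le\mathcal W_2^2(P,q)/(2\gamma)$. Apply the preceding bound to the $N-1$ steps starting from $p_1$.

(iii) Assume $R_\beta(P\|q)<\infty$ and take $r_N=\alpha$. Since $\Gamma_a\ge1+2a$ on $(1,\infty)$, we have $1<r_0\le\beta$. Theorem 4.3 and (3) give
$$R_\alpha(p_N\|q)\le\frac{r_N'}{r_0'}R_\beta(P\|q).$$
Put $z_n=\sqrt{r_n'}>1$. By (9), $z_{n-1}=(1+a)z_n-a/z_n$, so $z_{n-1}-1\ge(1+a)(z_n-1)$. Therefore
$$\frac{z_0}{z_N}\ge(1+a)^N\big(1-\sqrt{1-1/\alpha}\big)\ge\frac{(1+a)^N}{2\alpha},$$
which gives the stated bound.

(iv) Write $p_1=e^{u_1}q$. By (6),
$$u_1(x)\le Q_\gamma u_1(S_1(x))\le u_1(0)+\frac{|S_1(x)|^2}{2\gamma}.$$
For $\beta=1+2c\gamma$, this gives $\int e^{(\beta-1)u_1}dp_1\le C\int e^{c|y|^2}dP(y)<\infty$. Thus $R_\beta(p_1\|q)<\infty$, and we apply the bound in the proof of (iii) starting from $p_1$. The case $\alpha=1$ follows by monotonicity in the order. $\square$

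### C.2 Proofs in Section 5.2

**Proof of Proposition 5.2.** Write $u=u_n$, $\rho=p_n$ and $T=T_n^{n-1}$. By Brenier's theorem, $T={\rm Id}+\gamma\nabla w$ with $|x|^2/2+\gamma w$ convex. This function is finite everywhere, because $\rho$ has a positive density. The function $u-w$ is locally Lipschitz with gradient $\xi_n$, so it is $\varepsilon$-Lipschitz.

For a.e. $x$, with $y=T(x)$, the point $x$ minimizes $w+c(\cdot,y)$. Hence, for every $z$,
$$
u(x)-u(z)\le\frac{|z-y|^2-|x-y|^2}{2\gamma}+\varepsilon|z-y|+\varepsilon|x-y|\le\frac{|z-y|^2}{\gamma}+\gamma\varepsilon^2.\tag{C.1}
$$
This estimate does not require $p_{n-1}$ to have a density.

Let $v=\max(\min(u,k),-k)$ for $k>0$. Truncation is nondecreasing and $1$-Lipschitz, so (C.1) implies
$$v\le(Q_{\gamma/2}v)\circ T+\gamma\varepsilon^2\quad\text{a.e.}$$
Put $K=e^{(r-1)\gamma\varepsilon^2}$, and note that $(r-1)s'=r+a/2$. For $r>1$, (2) and Theorem 2.1 give
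$$\int e^{(r-1)v}d\rho\le K\int e^{(r-1)Q_{\gamma/2}v}f\,dq\le K\|f\|_s\|e^{Q_{\gamma/2}v}\|_{r+a/2}^{r-1}\le K\|f\|_s\|e^v\|_r^{r-1}.$$
For $r<1$, all three inequalities are reversed.

If $r>1$, then $\int e^{rv}dq\le\int e^{(r-1)v}d\rho+e^{-rk}$. Since $\|e^v\|_r\ge e^{-k}$, we obtain
$$\|e^v\|_r\le K\|f\|_s+e^{-k}.$$
If $r<1$, then $\int e^{rv}dq\ge\int e^{(r-1)v}d\rho-e^{(r-1)k}$. Since $\|e^v\|_r\le\|e^v\|_1\le2$, we obtain
$$\|e^v\|_r\ge K\|f\|_s-(2e^{-k})^{1-r}.$$
In both cases $\|e^v\|_r\to\|e^u\|_r$ as $k\to\infty$, which proves the proposition. $\square$

**Proof of Corollary 5.3.** We may assume that the right side under consideration is finite. Let $r_n-1=(1+a/2)^{n-N}(r_N-1)$. Then
$$\gamma\varepsilon^2\sum_{n=1}^N|r_n-1|\le|r_N-1|\,(2+a)\frac{\varepsilon^2}\lambda.$$

For the first bound, take $r_N=1-\alpha$, so that $r_0=1-\alpha/\Lambda\in(0,1)$. Proposition 5.2 gives
$$R_\alpha(q\|p_N)\le-\log\|f_0\|_{r_0}+(2+a)\frac{\alpha\varepsilon^2}\lambda.$$
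Now apply (4), with $(1-r_0)/r_0=\alpha/(\Lambda-\alpha)$.

For the second bound, take $r_N=\alpha$, so that $1<r_0\le\beta$. Proposition 5.2 and (3) give
$$R_\alpha(p_N\|q)\le\frac{\alpha'}{r_0'}R_\beta(P\|q)+(2+a)\frac{\alpha\varepsilon^2}\lambda,\qquad\frac{\alpha'}{r_0'}=\frac{\alpha}{r_0\Lambda}\le\frac\alpha\Lambda.$$

Finally, let $P\in\mathcal P_2$ be arbitrary. By gluing couplings, choose $X\sim p_1$, $Y=T_1^0(X)$ and $Z\sim q$ such that $(Y,Z)$ is an optimal coupling of $P$ and $q$. By (C.1) and the inequality $t\le e^t-1$,
$$u_1(X)\le e^{u_1(Z)}-1+\frac{|Z-Y|^2}\gamma+\gamma\varepsilon^2.$$
Taking expectations gives $G(p_1)\le\mathcal W_2^2(P,q)/\gamma+\gamma\varepsilon^2$. It remains to apply the bound on $R_\alpha(q\|p_N)$ to the $N-1$ steps starting from $p_1$. $\square$
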